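\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dtt}{\partial_{tt}}
\newcommand{\U}{\mathcal U}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ff}{\mathfrak f}

\title{Uniform exact controllability of a phase field tumor growth model with vanishing hyperbolic relaxation of the chemical potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
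We consider a three-dimensional viscous Cahn--Hilliard model of tumor growth with a singular (for instance, logarithmic) potential, a constant proliferation rate $P$, and an inertial term $\alpha\dtt\mu$ in the equation for the chemical potential. The only control is a nutrient source supported in an open set $\omega$, unconstrained in sign and size. We ask whether regular, separated initial data of any size can be steered exactly to a prescribed constant equilibrium, in a prescribed time, by controls that stay bounded as $\alpha\searrow0$. We prove that this holds, uniformly over bounded sets of initial data for $\mu$, if and only if the wave equation is observable from $\omega$ and $\tau P\ne\chi$. Here $\tau$ is the viscosity and $\chi$ the chemotactic sensitivity. For $\alpha=0$, the equilibrium can be reached without either condition. Under both conditions, we also compute the least limiting energy of exact controls that converge weakly star to a given unrelaxed control reaching the target before the final time. It exceeds the unrelaxed energy by an explicit term, which vanishes only for well-prepared data.
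\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded, connected open set with smooth boundary $\Gamma$, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. We put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. Controls belong to $\U:=L^\infty(0,T;L^2(\omega))$ and are extended by zero outside $\omega$. For $\alpha\in[0,1]$, we study the following exact controllability problem.

\medskip\noindent
{\bf (EC$_\alpha$)} \ Given a constant equilibrium $(\mu^*,\ph^*,\sigma^*)$, find $u\in\U$ such that the solution to
\begin{align}
&\alpha\dtt\mu+\dt\ph-\Delta\mu=P(\sigma+\chi(1-\ph)-\mu)&&\text{in }Q,\label{s1}\\
&\tau\dt\ph-\Delta\ph+F'(\ph)=\mu+\chi\sigma&&\text{in }Q,\label{s2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\ph-P(\sigma+\chi(1-\ph)-\mu)+u&&\text{in }Q,\label{s3}\\
&\partial_{\bf n}\mu=\partial_{\bf n}\ph=\partial_{\bf n}\sigma=0&&\text{on }\Sigma,\label{s4}\\
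&(\mu,\dt\mu,\ph,\sigma)(0)=(\mu^0,\mu^1,\ph^0,\sigma^0)&&\text{in }\Omega\label{s5}
\end{align}
satisfies
\begin{equation}\label{target}
(\mu,\dt\mu,\ph,\sigma)(T)=(\mu^*,0,\ph^*,\sigma^*).
\end{equation}
If $\alpha=0$, the initial and terminal conditions are imposed on $\ph$ and $\sigma$ only.

\medskip
The system is the relaxed version, introduced by Colli, Rocca and Sprekels \cite{CRS1}, of the model in \cite{HZO}. The unknowns are the chemical potential $\mu$, the tumor phase $\ph$, and the nutrient $\sigma$. Our model case for $F$ is
\[
F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-k_1r^2,\qquad k_1>1,
\]
whose negative minimum point describes healthy tissue. With this value as $\ph^*$, problem (EC$_\alpha$) asks us to remove the tumor in time $T$. No cytotoxic drug is applied, and the region $\omega$ where nutrient is supplied or withdrawn need not meet the tumor.

Optimal control of such models is well developed; see \cite{CRW,CGRS,CSS} for parabolic systems and \cite{CRS2,CS} for hyperbolic relaxations. Our starting point is \cite{CRS3}. There, for constant $P$, a tracking functional is minimized over box-constrained nutrient controls, and the states, optimal controls and optimality conditions are shown to converge in a suitable sense as $\alpha\searrow0$. These results do not say whether the nutrient can bring the system to its target, or whether this ability is stable under relaxation. We answer both questions for constant targets.

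Our assumptions are that $P>0$ is constant, that $F$ is singular at the ends of a bounded interval, and that the initial data are regular, with $\ph^0$ separated from these ends. The data need not be small, and $T>0$ is arbitrary. We prove the following.
\begin{itemize}
\item The problems (EC$_\alpha$) have solutions that stay bounded as $\alpha\searrow0$, uniformly over bounded sets of $(\mu^0,\mu^1)$, \emph{if and only if} the wave equation is observable from $\omega$ and $\tau P\neq\chi$. This is our main result, Theorem~\ref{main}.
\item For $\alpha=0$, any $\omega$ and any positive parameters, the system is approximately controllable and (EC$_0$) is solvable (Theorem~\ref{approx} and Corollary~\ref{exact0}). Both obstructions are therefore created by the relaxation.
\item Under the two conditions, the relaxation leaves an explicit additional term in the limit of the control energy (Theorem~\ref{energy}). In particular, bounded exact controls cannot converge strongly unless $\mu^0$ is well prepared. This contrasts with the strong convergence of the adapted optimal controls in \cite[Thm.~3.3]{CRS3}.
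\end{itemize}
The controls and the nutrient may be large and may change sign. We make no claim about pointwise constraints, polynomial potentials, nonconstant $P$, or exact steering to nonconstant states.

The condition $\tau P\ne\chi$ has a simple origin. If $\dt\ph$ is eliminated from \eqref{s1} by means of \eqref{s2}, then $\sigma$ enters the resulting wave equation with the coefficient $P-\chi/\tau$. Proliferation and chemotaxis thus act on the fast waves with opposite signs.

The closest controllability results that we know concern the phase field system with one control force \cite{ABDK} and the local controllability of the Cahn--Hilliard equation \cite{Gu}, both with regular nonlinearities. Controllability that is uniform in a singular limit was proved for damped waves in \cite{LZZ} and, locally, for the Keller--Segel system in \cite{CG}.

Several of our tools are classical. Hyperbolic and parabolic components are controlled separately in \cite{LZ,BKL}. We split them by Chang's transformation \cite{Ch}, and we combine the iteration of Lebeau and Robbiano \cite{LR} with the weighted source terms of \cite{LTT}. Fast oscillations are filtered as in \cite{Sch}. For the global step, we store in the nutrient a hierarchy of oscillations. As they decay, they press $\ph$ against both ends of its range and move it toward the target. This is related in spirit to the use of large short pulses in \cite{AS} and of prepared dissipation in \cite{Ma}, but it rests on monotonicity and on the boundedness of $\ph$.

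Section~2 contains the assumptions and the convergence of the states. Section~3 treats the unrelaxed system, and Section~4 gives a local result that is uniform in $\alpha$. The main theorem is proved in Section~5, and the control energy is studied in Section~6.

The letters $c,C$ denote positive constants that may vary between occurrences. Unless $\alpha$ has been fixed, they are independent of $\alpha$.

\section{General setting and convergence of the states}

Let $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\bf n}v=0\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$ and of its powers. Let $A:=-\Delta$ with domain $W$. Its distinct eigenvalues are $0=\Lambda_0<\Lambda_1<\dots$, with eigenspaces $H_j$ and orthogonal projections $\Pi_j$. Eigenfunctions are analytic in $\Omega$, so none vanishes on all of $\omega$. We set
\[
\kappa:=(A+1)^{1/2},\qquad \nu:=(A+P+1/\tau)^{1/2},\qquad \gamma:=P-\chi/\tau,
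\]
and denote by $\nu_j$ the value of $\nu$ on $H_j$. The following assumptions hold throughout.

\begin{itemize}
\item[\bf(A1)] $\tau,\chi,P$ are positive constants.
\item[\bf(A2)] $F=F_1+F_2$, where $F_2\in C^3(\mathbb R)$, $F_2'$ is Lipschitz, and $F_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous with $F_1(0)=0$. For some \emph{finite} $r_-<0<r_+$, we have $F_1\in C^3(r_-,r_+)$ and $F_1'(r)\to\pm\infty$ as $r\to r_\pm$.
\item[\bf(A3)] $\ph^0\in W$ with $r_-<\ph^0<r_+$ on $\overline\Omega$, $\sigma^0\in V\cap L^\infty(\Omega)$, and $(\mu^0,\mu^1)\in\mathcal M:=(H^3(\Omega)\cap W)\times W$.
\item[\bf(A4)] $\ph^*\in(r_-,r_+)$ is any constant, and $\mu^*,\sigma^*$ are determined by $\mu^*=\sigma^*+\chi(1-\ph^*)$ and $F'(\ph^*)=\mu^*+\chi\sigma^*$.
\end{itemize}
The regularity $(\mu^0,\mu^1)\in\mathcal M$ is necessary; see Remark~\ref{regnec}. We use the following facts from \cite{CRS1}, as stated in \cite[Sect.~2]{CRS3}. They require only $(\mu^0,\mu^1)\in W\times V$.

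\begin{theorem}\label{wp}
For $\alpha\in[0,1]$ and $u\in\U$, system \eqref{s1}--\eqref{s5} has a unique solution with $\mu\in L^\infty(0,T;V)$, $\alpha\mu\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)$, $F'(\ph)\in L^\infty(0,T;H)$, and
\begin{gather*}
\ph\in\mathcal X:=W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W),\\
\sigma\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W).
\end{gather*}
Moreover, $\alpha\mu\in H^1(0,T;V)$, and $\ph(\overline Q)$ is a compact subset of $(r_-,r_+)$.
\end{theorem}

Let $\U_\alpha\subset\U$ be the set of solutions to (EC$_\alpha$). With $T,\ph^0,\sigma^0,\ph^*$ fixed, we define \emph{uniform controllability} as follows.
\begin{itemize}
\item[\bf(UC)] For every bounded $\mathcal B\subset\mathcal M$ there are $\alpha_0,C>0$ such that, for all $\alpha\in(0,\alpha_0]$ and $(\mu^0,\mu^1)\in\mathcal B$, some $u\in\U_\alpha$ satisfies $\|u\|_\U\le C$.
\end{itemize}
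By observability of the wave equation we mean the following property.
\begin{itemize}
\item[\bf(O)] There are $T_0,C>0$ such that, for all $v_0,v_1\in H$,
\[
\|v_0\|^2+\|v_1\|^2\le C\int_0^{T_0}\!\!\int_\omega|\cos(s\nu)v_0+\sin(s\nu)v_1|^2\,dx\,ds .
\]
\end{itemize}
This classical inequality holds under the geometric control condition of \cite{BLR}, for instance if $\omega$ is a neighborhood of $\Gamma$ in $\Omega$. It fails if $\Omega$ is a ball and $\overline\omega\subset\Omega$, because of eigenfunctions that concentrate at $\Gamma$.

We need a slight extension of \cite[Thm.~2.3]{CRS3}.

\begin{proposition}\label{conv}
Let $(\mu^0,\mu^1,u)$ range over a bounded subset of $\mathcal M\times\U$. Then there is $\alpha_1>0$ such that, for $0<\alpha\le\alpha_1$, the functions $\ph$ are bounded in $\mathcal X$ and take values in a common compact subset of $(r_-,r_+)$. If $\alpha_n\searrow0$ and $u_n\to u_0$ weakly star in $\U$, then
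\[
\ph_n\to\ph_0\ \text{ in }C^0(\overline Q),\qquad\sigma_n\to\sigma_0\ \text{ in }C^0([0,T];H),
\]
where $(\ph_0,\sigma_0)$ is the state for $\alpha=0$ and $u=u_0$.
\end{proposition}

\begin{proof}
Test \eqref{s1} by $\dt\mu$ and the time derivative of \eqref{s2} by $\dt\ph$. For
\[
E:=\alpha\|\dt\mu\|^2+\|\nabla\mu\|^2+P\|\mu\|^2+\tau\|\dt\ph\|^2-2P(\sigma+\chi(1-\ph),\mu),
\]
this gives
\[
\tfrac12E'+\|\nabla\dt\ph\|^2\le C\|\dt\ph\|^2+\chi(\dt\sigma,\dt\ph)-P(\dt\sigma-\chi\dt\ph,\mu).
\]
By \eqref{s2} at $t=0$, $E(0)$ is bounded. Since $r_-<\ph<r_+$, testing \eqref{s2} by $A\ph$ and \eqref{s3} by $\dt\sigma$ yields
\[
\|A\ph\|^2+\frac d{dt}\|\sigma\|_V^2+\|\dt\sigma\|^2\le C\bigl(1+\|\dt\ph\|^2+\|\mu\|^2+\|\sigma\|^2\bigr),
\]
and the same bound holds for $\|A\ph\|^2$ alone. Gronwall's lemma, applied to $E$ plus a large multiple of $1+\|\sigma\|_V^2$, bounds $\ph$ in $\mathcal X$ and $\mu$ in $L^\infty(0,T;V)$. It also bounds $\sqrt\alpha\,\dt\mu$ in $L^\infty(0,T;H)$ and $\sigma$ in $H^1(0,T;H)\cap L^\infty(0,T;V)$. Bounds for $F_1'(\ph)$ in $L^\infty(0,T;H)$ and for $\sigma$ in $L^2(0,T;W)$ follow by comparison.

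The Aubin--Lions--Simon lemma, maximal monotonicity, and uniqueness for $\alpha=0$ now give the convergence statement. If the common separation failed along some sequence $\alpha_n\searrow0$, a subsequence of $\ph_n$ would still converge uniformly to a separated function, which is a contradiction.
\end{proof}

\section{Approximate controllability of the unrelaxed system}

In this section $\alpha=0$. Put
\[
R:=(A+P)^{-1},\quad M:=\tau+R,\quad N:=\chi+PR,\quad L:=A+PAR,\quad\theta:=\sigma+PR\ph .
\]
Equation \eqref{s1} gives $\mu=R\bigl(P(\sigma+\chi(1-\ph))-\dt\ph\bigr)$, and the system becomes
\begin{equation}\label{red}
M\dt\ph+A\ph+F_1'(\ph)+G(\ph)=N\theta,\qquad\dt\theta+L\theta=LN\ph+u,
\end{equation}
where $G(\ph):=F_2'(\ph)+PNR\ph-\chi PR(1-\ph)$ is Lipschitz on $H$. We equip $\mathcal Z:=H\times V^*$ with the Hilbert norm formed from
\[
\|\ph\|_M^2:=(M\ph,\ph),\qquad\|\theta\|_*^2:=\langle\theta,(L+1)^{-1}\theta\rangle .
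\]
For $y=(\ph,\theta)$, system \eqref{red} reads $y'+\partial\mathcal E(y)+\mathcal G(y)\ni(0,u)$ in $\mathcal Z$, where
\begin{align*}
\mathcal E(y)&:=\tfrac12\|\nabla\ph\|^2+\int_\Omega F_1(\ph)+\tfrac12\|\theta-N\ph\|^2,\\
\mathcal G(y)&:=\bigl(M^{-1}(G(\ph)-N^2\ph),\,N\ph-\theta\bigr).
\end{align*}
Here $\mathcal E$ is convex and lower semicontinuous, and $\mathcal G$ is Lipschitz. By \cite[Ch.~III]{Br}, the problem is uniquely solvable for data in $\mathcal K\times V^*$, where $\mathcal K:=\{\ph\in H:r_-\le\ph\le r_+\}$, and the solutions are strong for $t>0$. The semigroup $\mathcal S(t)$ corresponding to $u=0$ is Lipschitz in $\mathcal Z$, uniformly for $t\le1$. The point $y^*:=(\ph^*,\sigma^*+\ph^*)$ is stationary.

\begin{lemma}\label{smooth}
For $\bar y\in\mathcal K\times V^*$ and $0<t\le1$,
\[
\|\mathcal S(t)\bar y-y^*\|_{W\times V}\le Ct^{-1}\|\bar y-y^*\|_{\mathcal Z}.
\]
\end{lemma}

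\begin{proof}
Let $y(t):=\mathcal S(t)\bar y$. The functional $\mathcal E+(\mathcal G(y^*),\cdot)_{\mathcal Z}$ is minimal at $y^*$, and $\|y(t)-y^*\|_{\mathcal Z}\le C\|\bar y-y^*\|_{\mathcal Z}$. Hence \cite[Thm.~3.6]{Br} gives $\int_0^1t\|y'\|_{\mathcal Z}^2\,dt\le C\|\bar y-y^*\|_{\mathcal Z}^2$. The Lipschitz property implies $\|y'(t)\|_{\mathcal Z}\le C\|y'(s)\|_{\mathcal Z}$ for a.e.\ $s<t$. Therefore $t\|y'(t)\|_{\mathcal Z}\le C\|\bar y-y^*\|_{\mathcal Z}$.

Now subtract from \eqref{red} the equations for $y^*$. The second equation bounds the deviation of $\theta-N\ph$ in $V$. The first, tested by $A\ph$, then bounds $\|A\ph\|$. We obtain
\begin{equation}\label{ell}
\|y-y^*\|_{W\times V}\le C\bigl(\|y'\|_{\mathcal Z}+\|y-y^*\|_{\mathcal Z}\bigr)
\end{equation}
for a.e.\ $t$. The assertion follows for every $t$ by weak lower semicontinuity.
\end{proof}

Since $\mathcal K$ is bounded, $\ph$ has little influence on $\theta$ over short times, whatever the control. Indeed, let $\dt\vartheta+L\vartheta=LN\ph$ and $\vartheta(0)=0$, with $\ph(t)\in\mathcal K$. Testing by $(L+1)^{-1}\vartheta$ gives
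\begin{equation}\label{short}
\|\vartheta(t)\|_*^2+\int_0^t\|\vartheta\|^2\le Ct\qquad(0\le t\le1).
\end{equation}
This will allow us to prescribe $\theta$ approximately at one instant, with no information on $\ph$ at that instant. We therefore look for a value of $\theta$ from which the free evolution takes \emph{every} $\ph\in\mathcal K$ close to the target.

For $n\in\mathbb Z^3\setminus\{0\}$, let $p_n$ solve $\tau p_n'+|n|^2p_n=e^{-|n|^2s}$ with $p_n(0)=0$. Then $0\le p_n\le1$, and $p_n,p_n'$ decay exponentially. The next lemma uses that the space dimension is three.

\begin{lemma}\label{profile}
For each $\eta>0$ there are a real finite sum $\Psi(s,y)=\sum_{n\ne0}c_np_n(s)e^{in\cdot y}$, a time $s_0>0$, and a point $y_0\in\mathbb R^3$ such that
\[
-\eta\le\Psi\le1\ \text{ on }[0,\infty)\times\mathbb R^3,\qquad\Psi(s_0,0)=1,\qquad\Psi(s_0,\pm y_0)\le\eta .
\]
\end{lemma}

\begin{proof}
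Let $\Theta_t(y):=\sum_ne^{-t|n|^2}e^{in\cdot y}>0$ be the periodic heat kernel. For $h>0$, put
\[
\Psi_h(s,y):=\sum_{n\neq0}e^{-h|n|^2}p_n(s)e^{in\cdot y}=\frac1\tau\int_0^s\bigl(\Theta_{h+r+(s-r)/\tau}(y)-1\bigr)\,dr .
\]
We have $\Psi_h\ge-1/\tau$ for $s\le1$ and $|\Psi_h|\le Cse^{-cs}$ for $s\ge1$, uniformly in $h$. Since $\Theta_t(0)\ge ct^{-3/2}$, we also have $\Psi_h(h,0)\ge ch^{-1/2}-h/\tau$.

Take $h$ small, truncate the uniformly convergent series, divide by the maximum, and translate in $y$. This gives the first two properties. As $\Psi(s_0,\cdot)$ has mean zero, some $y_0$ satisfies $\Psi(s_0,y_0)+\Psi(s_0,-y_0)\le0$, and the third property follows.
\end{proof}

Fix $\delta>0$ and $\ph_T\in W\cap C^\infty(\overline\Omega)$ with values in $(r_-,r_+)$. Put $\mathcal D(\ph):=\|\ph-\ph_T\|_M^2-\delta$. We call $q\in(0,1)$ \emph{attainable} if the following holds. For all $\bar\theta\in H$ and $\delta'\in(0,1)$, there are $\theta^\sharp\in H$ and $t\in(0,\delta')$ such that, for every $\bar\ph\in\mathcal K$, the pair $(\ph,\theta):=\mathcal S(t)(\bar\ph,\theta^\sharp)$ satisfies
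\[
\|\theta-\bar\theta\|_*\le\delta',\qquad\mathcal D(\ph)\le q\,\mathcal D(\bar\ph)+\delta' .
\]

\begin{lemma}\label{pulse}
There are arbitrarily small attainable numbers.
\end{lemma}

\begin{proof}
\emph{Step 1: the ansatz.} Let $\bar r:=r_+-r_-$, and let $\eta>0$ be small. Take $\zeta\in C_c^\infty(\Omega;[0,1])$ with $\zeta=1$ on an open set $\Omega'$ such that $|\Omega\setminus\Omega'|\le\eta^2$. Define the nonnegative functions
\[
\beta_+:=\zeta\,(r_+-\ph_T-2\bar r\eta),\qquad\beta_-:=\zeta\,(\ph_T-r_--2\bar r\eta).
\]
For large $k$, and with $\Psi$ from Lemma~\ref{profile}, set
\[
\psi_k(x,t):=\beta_+\Psi(k^2t,kx)-\beta_-\Psi(k^2t,kx-y_0)=\sum_np_n(k^2t)\,v_n(x).
\]
Here $v_n=\beta_ne^{ikn\cdot x}$, with $\beta_n\in C_c^\infty(\Omega)$ independent of $k$. Then
\begin{equation}\label{inside}
r_-+\bar r\eta\le\ph_T+\psi_k\le r_+-\bar r\eta .
\end{equation}
We choose $\theta^\sharp:=\bar\theta+g_k$, where $g_k:=\chi^{-1}k^2\sum_nv_n$, and $t_k:=1/k$.

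\emph{Step 2: the residual.} Let $\lambda:=k^2|n|^2$. Differentiation gives $\|(A-\lambda)^jv_n\|\le C_jk^j$ for all $j$. Hence the spectral projection of $v_n$ onto $\{A<\lambda/2\}$ has norm $O(k^{-3})$, and $\|Rv_n\|\le Ck^{-2}$. Since $0\le L-A\le P$, the spectral theorem yields
\[
\|e^{-tL}v_n-e^{-t\lambda}v_n\|\le Ckt\,e^{-k^2t/2}+Ck^{-3}.
\]
Together with the equation for $p_n$, these bounds show that
\begin{equation}\label{resid}
\|M\dt\psi_k+A\psi_k-Ne^{-tL}g_k\|_{L^1(0,1;H)}+\|e^{-t_kL}g_k\|+\|\psi_k(t_k)\|\le C/k .
\end{equation}

Let $(\ph,\theta)(t):=\mathcal S(t)(\bar\ph,\theta^\sharp)$. All the following estimates are uniform in $\bar\ph\in\mathcal K$. We have $\theta=e^{-tL}(\bar\theta+g_k)+\vartheta$, with $\vartheta$ as in \eqref{short}. Thus $\theta(t_k)\to\bar\theta$ in $V^*$, and $\|\theta-e^{-tL}g_k\|_{L^1(0,t_k;H)}\le C/k$. By \eqref{inside} and \eqref{resid}, the function $w:=\ph-\ph_T-\psi_k$ satisfies $|w|\le\bar r$ and
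\[
M\dt w+Aw+F_1'(\ph)-F_1'(\ph_T+\psi_k)=h_k,\qquad\|h_k\|_{L^1(0,t_k;H)}\le C/k .
\]
We test by $w$ and use monotonicity to get
\begin{equation}\label{fejer}
\|w(t)\|_M^2+2\int_s^t\|\nabla w\|^2\le\|w(s)\|_M^2+C/k\qquad(0\le s\le t\le t_k).
\end{equation}

\emph{Step 3: contraction.} Let $x\in\Omega'$. If $(k^2t,kx)$ lies in a small fixed neighborhood of $(s_0,0)$, modulo $2\pi\mathbb Z^3$, then $\ph_T+\psi_k\ge r_+-5\bar r\eta$. Since $\ph\le r_+$, this forces $w\le5\bar r\eta$. In the same way, $w\ge-5\bar r\eta$ near $(s_0,y_0)$.

Consider the lattice cubes of side $2\pi/k$ contained in $\Omega'$. For $t$ in an interval $I_k\subset(0,t_k)$ of length $c_\eta k^{-2}$, each of the functions $(\pm w-5\bar r\eta)^+$ vanishes on a fixed fraction of every such cube, so Poincar\'e's inequality applies to it. For large $k$, the rest of $\Omega$ has measure at most $2\eta^2$. Consequently,
\[
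\|w(t)\|_M^2\le C_0\eta^2+C_\eta k^{-2}\|\nabla w(t)\|^2\qquad(t\in I_k),
\]
where $C_0$ does not depend on $\eta$. Fix $\eta$ with $C_0\eta^2\le\delta$. Averaging over $I_k$ and using \eqref{fejer} twice, we find
\[
\|w(t_k)\|_M^2\le\delta+C_1\bigl(\|w(0)\|_M^2-\|w(t_k)\|_M^2\bigr)+C/k .
\]
The constant $C_1$ is independent of $k$ and of $\bar\theta$. Since $w(0)=\bar\ph-\ph_T$ and $\psi_k(t_k)\to0$, the number $q:=C_1/(1+C_1)$ is attainable.

\emph{Step 4: iteration.} It remains to show that the product of two attainable numbers $q_1,q_2$ is attainable. Given $(\bar\theta,\delta')$, choose $(\theta_2,t_2)$ for $q_2$ and the data $(\bar\theta,\delta'/2)$. Then choose $(\theta_1,t_1)$ for $q_1$ and the data $(\theta_2,\delta'')$. The state $\mathcal S(t_1)(\bar\ph,\theta_1)$ is $\delta''$-close to a pair $(\ph_1,\theta_2)$ with $\ph_1\in\mathcal K$ and $\mathcal D(\ph_1)\le q_1\mathcal D(\bar\ph)+\delta''$. Both $\mathcal S(t_2)$ and $\mathcal D|_{\mathcal K}$ are Lipschitz. So $(\theta_1,t_1+t_2)$ has the required property once $\delta''$ is small.
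\end{proof}

\begin{theorem}\label{approx}
Assume {\bf(A1)}--{\bf(A4)} and $\alpha=0$. Let $\ph_T\in C^0(\overline\Omega;[r_-,r_+])$, $\sigma_T\in H$ and $\delta>0$. Then some $u\in\U$ gives
\[
\|(\ph,\sigma)(T)-(\ph_T,\sigma_T)\|_{C^0(\overline\Omega)\times H}\le\delta .
\]
For the target $(\ph^*,\sigma^*)$, the same holds in the norm of $W\times V$.
\end{theorem}

\begin{proof}
By density, we may assume that $\ph_T$ is as in Lemma~\ref{pulse} and that $\sigma_T\in V$. Put $y_T:=(\ph_T,\sigma_T+PR\ph_T)$.

We first approximate $y_T$ in $\mathcal Z$. Fix a neighborhood of $y_T$. By Lemma~\ref{pulse} and Lipschitz continuity, there are $t^\sharp<T$ and a ball $\mathcal O\subset V^*$ such that $\mathcal S(t^\sharp)(\mathcal K\times\mathcal O)$ lies in this neighborhood. It suffices to achieve $\theta(T-t^\sharp)\in\mathcal O$.

The linear equation $\dt\theta+L\theta=u$ is approximately controllable in $V^*$ in any time. Indeed, suppose that $e^{-tL}\xi$ vanishes on $\omega$ for $t$ in an interval. By analyticity it does so for all $t>0$. Since $L$ takes distinct values on the spaces $H_j$, each $\Pi_j\xi$ vanishes on $\omega$, and thus $\xi=0$. Now let the system evolve freely up to time $T-t^\sharp-s$. During the next $s$ units of time, apply a control that takes the linear equation close to the center of $\mathcal O$. By \eqref{short}, the coupling causes an error of at most $C\sqrt s$. For small $s$, we obtain $\theta(T-t^\sharp)\in\mathcal O$.

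To improve the norm, approximate $y_T$ in $\mathcal Z$ at a time $T-t$ and take $u=0$ afterwards. If $y_T=y^*$, Lemma~\ref{smooth} concludes the proof. In general, that lemma and compactness show that $\mathcal S(t)$ is continuous from $\mathcal K\times V^*$ into $C^0(\overline\Omega)\times H$. Since $y_T\in D(\partial\mathcal E)$, the orbit $t\mapsto\mathcal S(t)y_T$ is Lipschitz in $\mathcal Z$, hence bounded in $W\times V$ by \eqref{ell}. It therefore tends to $y_T$ in $C^0(\overline\Omega)\times H$ as $t\searrow0$, and it suffices to take $t$ small.
\end{proof}

\section{Uniform local controllability}

From now on $\eps:=\sqrt\alpha$. In this section, $\mu,\ph,\sigma$ denote the deviations from $\mu^*,\ph^*,\sigma^*$. Put
\[
a:=F''(\ph^*),\qquad\ff(r):=F'(\ph^*)+ar-F'(\ph^*+r),\qquad c_0:=(a-1)/\tau-P\chi .
\]
Then $\ff$ is of class $C^2$, and $\ff(0)=\ff'(0)=0$. With $f=\ff(\ph)$, the state system is equivalent to
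\begin{equation}\label{lin}
\begin{aligned}
\eps^2\dtt\mu+\nu^2\mu&=\gamma\sigma+(\kappa^2/\tau+c_0)\ph-f/\tau,\\
\tau\dt\ph+(A+a)\ph&=\mu+\chi\sigma+f,\\
\dt\sigma+(A+P)\sigma&=\chi(A+P)\ph+P\mu+u .
\end{aligned}
\end{equation}
We first regard $f\in W^{1,\infty}(0,T;H)$ as given. The coefficients in \eqref{lin} are functions of $A$. We call such functions \emph{multipliers} and compute with them mode by mode. The symbols $O(\cdot)$ and $|\cdot|$ refer to bounds that are uniform in the mode and in $\eps$.

For $\eps>0$, let $\rho:=\nu/\eps+\kappa^2$ and $m:=\eps\nu\rho=\nu^2+\eps\nu\kappa^2$. We introduce $Z:=(X,Y)$ by
\[
X:=\begin{pmatrix}m\,(\mu-c_0\kappa^{-2}\nu^{-2}f)\\ \eps^2\rho\,\dt\mu\end{pmatrix},\qquad
Y:=\begin{pmatrix}\kappa^2\ph-f\\ \sigma\end{pmatrix}.
\]
Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Substitution shows that \eqref{lin} is equivalent to
\begin{equation}\label{XY}
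X'=\frac\nu\eps JX+\rho\,e_2\ell Y+g_1,\qquad Y'=BX+\QQ Y+e_2u+g_2,
\end{equation}
where
\begin{gather*}
J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\QQ:=\begin{pmatrix}-(A+a)/\tau&\chi\kappa^2/\tau\\ \chi(A+P)\kappa^{-2}&-(A+P)\end{pmatrix},\qquad
d:=\begin{pmatrix}\kappa^2/\tau\\P\end{pmatrix},\\
\ell:=(1/\tau+c_0\kappa^{-2},\ \gamma),\qquad B:=m^{-1}d\,e_1^\top=O(1),\\
g_1=-c_0m\kappa^{-2}\nu^{-2}e_1f'=O(1)f',\qquad g_2=-e_1f'+O(1)f .
\end{gather*}
The weights are chosen so that $f$ and $f'$ enter through uniformly bounded multipliers. We also have
\begin{equation}\label{back}
\ph=\kappa^{-2}(Y_1+f),\qquad\tau\dt\ph=m^{-1}X_1+O(1)Y+O(1)f .
\end{equation}

For $\eps=0$, the first equation in \eqref{lin} determines $\mu$. There is then no variable $X$, and we put $Z:=\hY:=Y$. Formula \eqref{back} holds without $X_1$. Equation \eqref{par} below holds with $\QQ_0:=\QQ+\nu^{-2}d\ell$, $\tilde b_0:=e_2$ and $\hat g_2:=g_2$.

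\begin{lemma}\label{dec}
For small $\eps>0$ there are real matrix multipliers $K=O(1)$ and $\widetilde K=O(\eps)$ such that $\hX:=X-KY$ and $\hY:=Y-\widetilde K\hX$ solve
\begin{align}
\hX'&=\Bigl(\frac\nu\eps J-KB\Bigr)\hX+bu+\hat g_1,\label{hyp}\\
\hY'&=\QQ_\eps\hY+\tilde b_\eps u+\hat g_2.\label{par}
\end{align}
Here $b:=-Ke_2$, $\QQ_\eps:=\QQ+BK$, $\tilde b_\eps:=e_2-\widetilde Kb$, $\hat g_1:=g_1-Kg_2$ and $\hat g_2:=g_2-\widetilde K\hat g_1$. Moreover:
\begin{itemize}
\item[\rm(i)] On each fixed mode, $K\to e_1\ell$ as $\eps\searrow0$.
\item[\rm(ii)] For small $\eps\ge0$ and $t\in[0,T]$,
\[
|\QQ_\eps|\le C\kappa^2,\qquad|e^{t\QQ_\eps}|\le Ce^{-c\kappa^2t},\qquad|\det(\tilde b_\eps,\QQ_\eps\tilde b_\eps)|\ge c\kappa^2 .
\]
\item[\rm(iii)] If $\gamma\ne0$, then $|b|\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
The system decouples if
\begin{gather}
K\QQ-\frac\nu\eps JK=\rho\,e_2\ell-KBK,\label{ric}\\
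(\QQ+BK)\widetilde K-\widetilde K\Bigl(\frac\nu\eps J-KB\Bigr)=-B .\label{syl}
\end{gather}
We have $\QQ=\kappa^2\QQ_\infty+O(1)$, where the constant matrix $\QQ_\infty$ is triangular with eigenvalues $-1/\tau$ and $-1$. By homogeneity, $|(\kappa^2\QQ_\infty\pm i\nu/\eps)^{-1}|\le C/\rho$. Since $1/\rho\le C\eps$, the same bound holds with $\QQ$ in place of $\kappa^2\QQ_\infty$.

Diagonalizing $J$, we see that the linear operator on the left of \eqref{ric} has an inverse of norm $O(1/\rho)$. Let $K_0=O(1)$ solve \eqref{ric} without the term $KBK$. The contraction principle gives a solution $K=K_0+O(\eps)$. The same resolvent bound solves \eqref{syl} with $\widetilde K=O(1/\rho)$.

Multiplying \eqref{ric} by $\eps/\nu$, we get $-JK\to e_2\ell$ on each mode. This is (i).

The first two bounds in (ii) follow from $\QQ_\eps=\kappa^2\QQ_\infty+O(1)$ and Gronwall's lemma. Next,
\[
|\det(e_2,\QQ_0e_2)|=\frac{\kappa^2}\tau\Bigl(\chi+\frac\gamma{\nu^2}\Bigr)=\frac{\kappa^2\bigl(\chi(A+P)+P\bigr)}{\tau\nu^2}\ge c\kappa^2 .
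\]
The difference $\QQ_\eps-\QQ_0$ is bounded and tends to zero on each mode. Hence $\kappa^{-2}(\QQ_\eps-\QQ_0)\to0$ uniformly. Since $\tilde b_\eps=e_2+O(\eps)$, the third bound follows.

Finally, $(i,1)J=i\,(i,1)$, so $(i,1)K_0=\rho\,\ell(\QQ-i\nu/\eps)^{-1}$. Cramer's rule gives
\[
(i,1)K_0e_2=-\rho\,\frac{(P/\tau)(A+a-\chi^2)+i\gamma\nu/\eps}{\det(\QQ-i\nu/\eps)} .
\]
The denominator is $O(\rho^2)$. If $\gamma\neq0$ and $\eps$ is small, the numerator has modulus at least $c\rho$. This proves (iii).
\end{proof}

Let $U(t):=\exp\bigl(t(\nu J/\eps-KB)\bigr)$. As $J$ is skew-symmetric, $|U(t)|\le e^{C|t|}$. Duhamel's formula therefore yields
\begin{equation}\label{duh}
\sup_{[0,T]}\|Z\|\le C\bigl(\|Z(0)\|+\|u\|_{L^1(0,T;H)}+\|f\|_{W^{1,1}(0,T;H)}\bigr).
\end{equation}
The same estimate holds after applying any spectral projection of $A$ to $Z$, $u$ and $f$.

We now control \eqref{hyp} by controls that barely affect \eqref{par}.

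\begin{lemma}\label{wave}
Assume {\bf(O)} and $\gamma\ne0$, and let $S\in(0,T]$. For small $\eps>0$, there is a linear map $\mathcal H:H\times H\to\U$ such that $u=\mathcal Hx$ vanishes for $t>S$ and
\begin{gather*}
\int_0^SU(-t)bu\,dt=x,\qquad\|u\|_\U\le C\|x\|,\qquad\Bigl\|\int_s^tu\Bigr\|\le C\eps\|x\|,\\
\Bigl\|\int_0^te^{(t-r)\QQ_\eps}\tilde b_\eps u(r)\,dr\Bigr\|\le C\sqrt\eps\,\|x\|\qquad(0\le s\le t\le T).
\end{gather*}
\end{lemma}

\begin{proof}
For $0\le s\le T_0$ we have $U(-\eps s)^\top=e^{s\nu J}+O(\eps)$, and
\begin{equation}\label{rot}
b^\top e^{s\nu J}\xi=\cos(s\nu)\,b^\top\xi+\sin(s\nu)\,b^\top J\xi .
\end{equation}
On each mode, the map $\xi\mapsto(b^\top\xi,b^\top J\xi)$ is $|b|$ times an isometry. By {\bf(O)}, Lemma~\ref{dec}(iii) and the group property, every interval $I\subset(0,S)$ of length $\eps T_0$ thus satisfies
\[
\int_I\int_\omega|b^\top U(-t)^\top\xi|^2\ge c\eps\|\xi\|^2 .
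\]
Summing over $\lfloor S/(\eps T_0)\rfloor$ disjoint intervals, we see that the Gramian
\[
\int_0^SU(-t)\,b\,1_\omega\,b^\top U(-t)^\top dt
\]
is uniformly positive. Let $\xi$ be the preimage of $x$ under it, and put $u(t):=1_\omega b^\top U(-t)^\top\xi$ on $(0,S)$. The first two properties follow. The third holds because the generator of $U$ has an inverse of norm $O(\eps)$.

For the last property, let $\iota(r):=\int_r^tu$. Then $\|\iota(r)\|\le C\min\{\eps,t-r\}\|x\|\le C\sqrt{\eps(t-r)}\,\|x\|$. After integration by parts, the integral in question equals
\[
e^{t\QQ_\eps}\tilde b_\eps\iota(0)-\int_0^t\QQ_\eps e^{(t-r)\QQ_\eps}\tilde b_\eps\iota(r)\,dr .
\]
It remains to use $|\QQ_\eps e^{t\QQ_\eps}|\le C/t$.
\end{proof}

For $n\ge1$, let $t_n:=T(1-1/n)$. Define the weight $\varpi:=e^{-n^4}$ on $I_n:=[t_n,t_{n+1})$, and put $[v]_k:=\operatorname{ess\,sup}_{(0,T)}\varpi^{-k}\|v\|$ for $k=1,2$.

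\begin{lemma}\label{heat}
For small $\eps\ge0$, there is a control $u=\mathcal P(\hY(0),\hat g_2)$, linear in its arguments, for which the solution to \eqref{par} satisfies
\[
[u]_1+[\hY]_1\le C\bigl(\|\hY(0)\|+[\hat g_2]_2\bigr).
\]
\end{lemma}

\begin{proof}
Consider first a single mode, $y'=\QQ_\eps y+\tilde b_\eps v$ with $y\in\mathbb R^2$. By Lemma~\ref{dec}(ii), there is a row vector $h=O(\kappa^{-2})$ with $h\tilde b_\eps=0$ and $h\QQ_\eps\tilde b_\eps=1$. For $p:=hy$, we have
\[
y=p'\tilde b_\eps+p\,(\QQ_\eps-\operatorname{tr}\QQ_\eps)\tilde b_\eps,\qquad v=p''-h\QQ_\eps^2y .
\]
Taking for $p$ a cubic polynomial, we can steer $y$ to zero in time $|I_n|/2$. For the modes with $\kappa\le n^3$, the cost is at most polynomial in $n$.

Let $\Pi$ be the projection onto these modes. The spectral inequality of Lebeau and Robbiano (see \cite{LR,LZ}, and \cite{Lu} for Neumann conditions) states that
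\[
\|v\|\le Ce^{Cn^3}\|v\|_{L^2(\omega)}\qquad\text{for all }v\in\Pi H .
\]
So every $v\in\Pi H$ equals $\Pi u$ for $u:=1_\omega(\Pi1_\omega\Pi)^{-1}v$, and $\|u\|\le Ce^{Cn^3}\|v\|$.

On the first half of $I_n$, we apply the resulting control that would steer $\Pi\hY(t_n)$ to zero if $\hat g_2$ were absent. On the second half we take $u=0$. There the other modes decay by a factor $Ce^{-cn^6|I_n|}\le Ce^{-cn^4}$. With $x_n:=\|\hY(t_n)\|$, we obtain
\begin{align*}
\sup_{I_n}\bigl(\|u\|+\|\hY\|\bigr)&\le Ce^{Cn^3}x_n+Ce^{-2n^4}[\hat g_2]_2,\\
x_{n+1}&\le Ce^{Cn^3-cn^4}x_n+Ce^{-2n^4}[\hat g_2]_2 .
\end{align*}
For $\tilde x_n:=e^{3n^4/2}x_n$, the second line gives $\tilde x_{n+1}\le Ce^{Cn^3-cn^4}\tilde x_n+C[\hat g_2]_2$. Hence $\tilde x_n\le C(x_1+[\hat g_2]_2)$, and the first line yields the assertion.
\end{proof}

\begin{proposition}\label{linear}
Let either $\eps=0$, or let {\bf(O)} hold, $\gamma\ne0$, and $\eps>0$ be small. Then there is a control for \eqref{lin}, linear in $(Z(0),f)$, such that
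\[
[u]_1+[Z]_1\le C\bigl(\|Z(0)\|+[f]_2+[f']_2\bigr).
\]
\end{proposition}

\begin{proof}
For $\eps=0$, this is Lemma~\ref{heat}. Let $\eps>0$, and take $\mathcal H$ from Lemma~\ref{wave} with $S=T/4$. For $x\in H\times H$, put
\[
y_x(t):=\int_0^te^{(t-r)\QQ_\eps}\tilde b_\eps\,\mathcal Hx(r)\,dr .
\]
Let $\zeta$ be a smooth function with $\zeta=1$ on $[0,T/4]$ and $\zeta=0$ on $[T/2,T]$. We set
\[
u:=\mathcal Hx+\mathcal P\bigl(\hY(0),\hat g_2-\zeta'y_x\bigr).
\]
Then $\hY-\zeta y_x$ is the controlled solution of Lemma~\ref{heat} for the source $\hat g_2-\zeta'y_x$. Hence $[u]_1+[\hY]_1\le C(\|x\|+\|\hY(0)\|+[\hat g_2]_2)$.

The condition $\hX(T)=0$ reads
\[
x-\int_0^TU(-t)b\,\mathcal P(0,\zeta'y_x)\,dt=-\hX(0)-\int_0^TU(-t)\bigl(b\,\mathcal P(\hY(0),\hat g_2)+\hat g_1\bigr)dt .
\]
The integral on the left has norm at most $C\sqrt\eps\,\|x\|$. So this equation has a unique solution $x$, with a uniform bound. Finally, $\hX(t)=-\int_t^TU(t-s)(bu+\hat g_1)\,ds$. Since $\varpi$ is nonincreasing, this bounds $[\hX]_1$.
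\end{proof}

\begin{theorem}\label{local}
Under the hypotheses of Proposition~\ref{linear}, there are $\delta_0,C>0$, independent of $\eps$, with the following property. Consider initial deviations with $\ph(0)\in W$ and $\sigma(0)\in V$, and form $Z(0)$ with $f(0)=\ff(\ph(0))$. If
\[
\delta:=\|\ph(0)\|_W+\|Z(0)\|\le\delta_0,
\]
then some control with $\|u\|_\U\le C\delta$ steers the nonlinear system to the equilibrium at time~$T$.
\end{theorem}

\begin{proof}
Consider the set of $f\in W^{1,\infty}(0,T;H)$ with $f(0)=\ff(\ph(0))$ and $[f]_2+[f']_2\le\delta$. It is complete for this norm. It is nonempty for small $\delta$, since $\|\ff(\ph(0))\|\le C\delta^2$.

For $f$ in this set, Proposition~\ref{linear} and \eqref{back} give a solution to \eqref{lin} with $\|\ph\|_W+\|\dt\ph\|\le C\delta\varpi$. Recall that $W\subset L^\infty(\Omega)$ and $\ff(0)=\ff'(0)=0$. Thus $[\ff(\ph)]_2+[\dt\ff(\ph)]_2\le C\delta^2$. For two such solutions,
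\[
\|\dt(\ff(\ph_1)-\ff(\ph_2))\|\le C\|\ph_1\|_W\|\dt(\ph_1-\ph_2)\|+C\|\ph_1-\ph_2\|_W\|\dt\ph_2\|,
\]
and $\|\ff(\ph_1)-\ff(\ph_2)\|\le C\delta\varpi\|\ph_1-\ph_2\|$. So the map $f\mapsto\ff(\ph)$ has Lipschitz constant $C\delta$, and it has a fixed point if $\delta_0$ is small. For this fixed point, $Z(T)=0$ and $f(T)=0$, so all deviations vanish at $T$.

It remains to identify the constructed solution with the state associated with $u$. The third equation in \eqref{lin} gives $\sigma\in H^1(0,T;H)\cap L^2(0,T;W)$. For $\eps>0$, the time derivative of the second equation then gives $\dt\ph\in L^2(0,T;V)$, so the solution lies in the uniqueness class of Theorem~\ref{wp}. For $\eps=0$, it is a strong solution to \eqref{red}, and such solutions are unique.
\end{proof}

\section{Global exact controllability}

We return to the original variables. For a solution to \eqref{s1}--\eqref{s5}, we form $Z,\hX,\hY$ from its deviations, with $f:=\ff(\ph-\ph^*)$. This requires no smallness, because $\ph$ is separated. In the situation of Proposition~\ref{conv}, for small $\alpha>0$,
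\begin{equation}\label{fb}
\|f\|_{W^{1,\infty}(0,T;H)\cap H^1(0,T;V)}+\sup_{[0,T]}\|Z\|\le C .
\end{equation}
The bound on $f$ follows from the chain rule and the embedding $V\subset L^4(\Omega)$. The bound on $Z$ follows from \eqref{duh}, since $m\le C\kappa^3$ and $\eps^2\rho\le C\kappa^2$ make $Z(0)$ bounded.

Let $\U_0^\circ\subset\U_0$ be the set of controls whose unrelaxed state equals the equilibrium on some interval $[S,T]$ with $S<T$.

\begin{corollary}\label{exact0}
Under {\bf(A1)}--{\bf(A4)}, the set $\U_0^\circ$ is nonempty for every $\omega$ and every $T>0$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{approx} on $(0,T/3)$, Theorem~\ref{local} with $\eps=0$ on $(T/3,2T/3)$, and $u=0$ afterwards.
\end{proof}

If such a control is applied to the relaxed system, $\ph$ and $\sigma$ end up close to the target, but $\hX$ in general does not become small. The next result removes this remainder.

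\begin{proposition}\label{finish}
Assume {\bf(O)} and $\gamma\ne0$. Let $\alpha_n\searrow0$, let $(\mu_n^0,\mu_n^1)$ be bounded in $\mathcal M$, and let $0<S<T$. Suppose that $u_n\to u_0$ weakly star in $L^\infty(0,S;L^2(\omega))$, where $(\ph_0,\sigma_0)(S)=(\ph^*,\sigma^*)$. Then, for large $n$, $u_n$ extends to an element of $\U_{\alpha_n}$. The extensions tend to zero weakly star on $(S,T)$, and
\[
\limsup_{n\to\infty}\|u_n\|_{L^\infty(S,T;H)}\le C_S\limsup_{n\to\infty}\|\hX_n(S)\|<\infty,
\]
where $C_S$ does not depend on the sequences.
\end{proposition}

\begin{proof}
Let $S':=(S+T)/2$. On $(S,S')$, apply the control $-\mathcal H\hX_n(S)$ of Lemma~\ref{wave}, translated in time. By \eqref{fb} and that lemma, these controls are bounded and tend to zero weakly star. Proposition~\ref{conv} shows that $\ph_n\to\ph^*$ uniformly on $\overline\Omega\times[S,S']$, while $\dt\ph_n$ stays bounded in $L^\infty(S,S';H)$. Since $\ff(0)=\ff'(0)=0$, it follows that
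\[
f_n\to0\quad\text{in }W^{1,\infty}(S,S';H).
\]
By the choice of the control, \eqref{hyp} now gives $\hX_n(S')\to0$ strongly.

The sequence $\hY_n(S)=Y_n(S)+O(\eps_n)$ is bounded and tends to zero on each mode. The factor $e^{-c\kappa^2(S'-S)}$ in Lemma~\ref{dec}(ii) makes its free evolution at time $S'$ tend to zero strongly. The control contributes $O(\sqrt{\eps_n})$ by Lemma~\ref{wave}, and the source tends to zero. Thus $\|Z_n(S')\|+\|\ph_n(S')-\ph^*\|_W\to0$. Theorem~\ref{local} on $(S',T)$ completes the construction, at a cost that tends to zero.
\end{proof}

Next, we determine how the fast waves evolve under arbitrary bounded controls. Their initial amplitude is the \emph{defect}
\[
\dd:=\nu^2\mu^0-P\bigl(\sigma^0+\chi(1-\ph^0)\bigr)-\tau^{-1}\bigl(A\ph^0+F'(\ph^0)-\chi\sigma^0\bigr)\in H .
\]
The equation $\dd=0$ is what \eqref{s1}--\eqref{s2} impose at $t=0$ when $\alpha=0$. In that case we call the data \emph{well prepared}. Given an unrelaxed state $\ph_0$, we define operators on $H_j$ by
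\[
D_j(t):=\frac1{2\nu_j^2}\,\Pi_j\Bigl(\frac{\Lambda_j+F''(\ph_0(t))}{\tau^2}+P^2-\frac{2P\chi}\tau\Bigr)\Pi_j,\qquad\Phi_j'=D_j\Phi_j,\quad\Phi_j(0)=I .
\]
The $D_j$ are symmetric. The operators $D_j$, $\Phi_j$ and $\Phi_j^{-1}$ are bounded uniformly in $j$ and $t$.

\begin{lemma}\label{ampl}
Fix data satisfying {\bf(A3)}. Let $\alpha_n\searrow0$ and $u_n\to u_0$ weakly star in $\U$. Suppose that, for every $j$,
\[
e^{-i\nu_jt/\eps_n}u_n\to v_j\quad\text{weakly in }L^2(Q;\mathbb C).
\]
Put $z_n:=e^{-i\nu t/\eps_n}(\hX_{n,1}-i\hX_{n,2})$. Then $\Pi_jz_n\to z^j$ uniformly on $[0,T]$, where
\begin{equation}\label{amp}
\Phi_j(t)^\top z^j(t)=\Pi_j\dd-\gamma\int_0^t\Phi_j^\top\Pi_jv_j\,ds .
\end{equation}
If, in addition, $\sup_n\|\sum_{j>l}\Pi_ju_n\|_{L^1(0,T;H)}\to0$ as $l\to\infty$, then $z_n\to\sum_jz^j$ in $C^0([0,T];H)$.
\end{lemma}

\begin{proof}
By \eqref{hyp} and \eqref{fb}, $z_n$ is bounded in $W^{1,\infty}(0,T;H)$. Along a subsequence, each $\Pi_jz_n$ converges uniformly to some $z^j$, and $\kappa^{-1}z_n$ converges in $C^0([0,T];H)$. By \eqref{par} and Lemma~\ref{dec}(ii), the components of $\hY_n$ are bounded in $L^2(0,T;V)\cap H^1(0,T;V^*)$. Hence those of $Y_n=\hY_n+O(\eps_n)$ are relatively compact in $L^2(Q)$.

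On a fixed mode, Lemma~\ref{dec}(i) gives
\[
b\to-\gamma e_1,\qquad KB\to\nu^{-2}(\ell d)\,e_1e_1^\top,\qquad\ell d=\frac{A+a}{\tau^2}+P^2-\frac{2P\chi}\tau .
\]
It also gives $\hX_n(0)\to\dd\,e_1$, and the coefficient of $f_n'$ in $\hat g_1$ tends to $e_1/\tau$. Moreover, by \eqref{back},
\[
\tau f_n'=\bigl(a-F''(\ph_n)\bigr)\bigl(m^{-1}\hX_{n,1}+O(1)Y_n+O(1)f_n\bigr).
\]
Here $m^{-1}\to\nu^{-2}$ in operator norm, and $\ph_n\to\ph_0$ uniformly. We conclude that
\[
\Pi_jz_n'=-e^{-i\nu_jt/\eps_n}\Bigl[\Pi_j\Bigl(\frac{\Lambda_j+F''(\ph_0)}{\tau^2}+P^2-\frac{2P\chi}\tau\Bigr)\nu^{-2}\hX_{n,1}+\gamma\Pi_ju_n+h_n\Bigr],
\]
where $\{h_n\}$ is relatively compact in $L^2(Q;\mathbb C)$. We also have
\[
\nu^{-2}\hX_{n,1}=\sum_l\nu_l^{-2}\operatorname{Re}\bigl(e^{i\nu_lt/\eps_n}z^l\bigr)+o(1)\quad\text{in }C^0([0,T];H),
\]
and the series converges uniformly.

The $\nu_l$ are positive and distinct. By the Riemann--Lebesgue lemma, the term with $h_n$ disappears in the weak limit, and the series contributes only $\frac12\nu_j^{-2}z^j$. Thus
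\[
(z^j)'=-D_jz^j-\gamma\Pi_jv_j,\qquad z^j(0)=\Pi_j\dd .
\]
This is \eqref{amp}. The limit is unique, so the whole sequence converges.

For the last assertion, apply \eqref{duh} to the modes $j>l$. The tails of $Z_n(0)$ are uniformly small because the data are fixed in $\mathcal M$. Those of $f_n$ are uniformly small by the bound in $H^1(0,T;V)$, and those of $u_n$ by hypothesis.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume {\bf(A1)}--{\bf(A4)}, and let $T>0$ be arbitrary. Then {\bf(UC)} holds if and only if {\bf(O)} holds and $\tau P\ne\chi$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Suppose that {\bf(UC)} fails. Then there are $\alpha_n\searrow0$ and bounded data $(\mu_n^0,\mu_n^1)$ for which $\U_{\alpha_n}$ contains no control of norm at most $n$. Take $u_0\in\U_0^\circ$, reaching the equilibrium at some $S<T$, and put $u_n:=u_0$ on $(0,S)$. Proposition~\ref{finish} extends these controls to a bounded sequence with $u_n\in\U_{\alpha_n}$, which is a contradiction.

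\emph{Necessity of $\tau P\ne\chi$.} Assume {\bf(UC)}, and choose $\mu^0$ such that $\dd\ne0$. Take $\alpha_n\searrow0$ and a bounded sequence $u_n\in\U_{\alpha_n}$. Lemma~\ref{ampl} applies to a diagonal subsequence. Since $z_n(T)=0$, it gives
\begin{equation}\label{moment}
\Pi_j\dd=\gamma\int_0^T\Phi_j^\top\Pi_jv_j\,dt\qquad\text{for all }j .
\end{equation}
Hence $\gamma\ne0$.

\emph{Necessity of {\bf(O)}.} Assume {\bf(UC)}, so that $\gamma\ne0$ and $|b|\ge c$. Apply {\bf(UC)} to the unit ball of $\mathcal M$, and fix one $\alpha>0$ so small that \eqref{fb} holds for the resulting solutions. For this $\alpha$, the map $(\mu^0,\mu^1)\mapsto\hX(0)$ is an affine isomorphism from $\mathcal M$ onto $H\times H$. So the image of the unit ball contains a closed ball, say with center $x_0$ and radius $r>0$.

Let $\xi_n\to0$ weakly in $H\times H$, with $\|\xi_n\|=1$. There are bounded controls $u_n$ such that
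\[
x_0+r\xi_n=-\int_0^TU(-t)\bigl(bu_n+\hat g_{1,n}\bigr)dt .
\]
By \eqref{fb}, the contribution of $\hat g_{1,n}$ is bounded in $V\times V$, hence relatively compact in $H\times H$. Taking the inner product with $\xi_n$, we get
\[
r\le C\|b^\top U(-t)^\top\xi_n\|_{L^2(\omega\times(0,T))}+o(1).
\]
For fixed $\eps$, we have $|B|\le C/(\eps\kappa)\to0$ as $\kappa\to\infty$. We may therefore replace $U(-t)^\top$ by $e^{t\nu J/\eps}$ in this inequality. Write $v(s):=\cos(s\nu)v_0+\sin(s\nu)v_1$. In view of \eqref{rot}, we have shown:
\begin{itemize}
\item[$(*)$] along every normalized, weakly null sequence of pairs $(v_0,v_1)$, the norm of $v$ in $L^2(\omega\times(0,T/\eps))$ has a positive lower limit.
\end{itemize}

We conclude by the compactness--uniqueness argument of \cite{BLR}. Let $\mathcal N_S$ be the space of pairs with $v=0$ on $\omega\times(0,S)$. By $(*)$, it is finite-dimensional for $S\ge T/\eps$. It decreases with $S$, so it is constant for $S\ge T_0$, with some $T_0\ge T/\eps$. For a pair in $\mathcal N_{T_0}$, we thus have $v=0$ on $\omega\times(0,\infty)$. Time averages against $\cos(\nu_js)$ and $\sin(\nu_js)$ show that $\Pi_jv_0$ and $\Pi_jv_1$ vanish on $\omega$. Hence $\mathcal N_{T_0}=\{0\}$.

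If {\bf(O)} failed for this $T_0$, there would be a normalized sequence whose observation tends to zero. Its weak limit points lie in $\mathcal N_{T_0}$, so it is weakly null. This contradicts $(*)$.
\end{proof}

\begin{remark}\label{regnec}
Suppose only that $(\mu^0,\mu^1)\in W\times V$, and let $\U_\alpha\ne\emptyset$ for some $\alpha>0$ to which Lemma~\ref{dec} applies. Solving \eqref{hyp} backward from $\hX(T)=0$ gives $\hX(0)\in H\times H$, that is, $(\mu^0,\mu^1)\in\mathcal M$. So the space $\mathcal M$ in {\bf(A3)} cannot be enlarged within $W\times V$.
\end{remark}

\section{Convergence of the control energy}

In this section, we assume {\bf(O)} and $\tau P\ne\chi$, and we fix the initial data. For $u_0\in\U_0$ with state $\ph_0$, we define
\[
\mathsf G_j(S):=\int_0^S\Phi_j^\top\Pi_j1_\omega\Phi_j\,dt,\qquad
\mathcal W(u_0):=\frac{2\tau^2}{(\tau P-\chi)^2}\sum_{j\ge0}\bigl(\mathsf G_j(T)^{-1}\Pi_j\dd,\Pi_j\dd\bigr).
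\]
Applied to eigenfunctions, {\bf(O)} gives $\Pi_j1_\omega\Pi_j\ge c$ on $H_j$. Hence $c\le\mathsf G_j(S)\le C$ for all $j$ and all $S\in[T/2,T]$. In particular,
\[
c\|\dd\|^2\le\mathcal W(u_0)\le C\|\dd\|^2,
\]
with constants that may depend on $u_0$.

\begin{theorem}\label{energy}
Assume {\bf(A1)}--{\bf(A4)}, {\bf(O)} and $\tau P\ne\chi$, and let $\alpha_n\searrow0$.
\begin{itemize}
\item[\rm(i)] If $u_n\in\U_{\alpha_n}$ and $u_n\to u_0$ weakly star in $\U$, then $u_0\in\U_0$ and
\[
\liminf_{n\to\infty}\int_Q|u_n|^2\ge\int_Q|u_0|^2+\mathcal W(u_0).
\]
\item[\rm(ii)] For every $u_0\in\U_0^\circ$, there are $u_n\in\U_{\alpha_n}$, for large $n$, such that $u_n\to u_0$ weakly star in $\U$ and
\[
\lim_{n\to\infty}\int_Q|u_n|^2=\int_Q|u_0|^2+\mathcal W(u_0).
\]
\end{itemize}
In particular, $u_0\in\U_0^\circ$ is the strong $L^2(Q)$ limit of a sequence $u_n\in\U_{\alpha_n}$ bounded in $\U$ if and only if the data are well prepared.
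\end{theorem}

\begin{proof}
(i) Proposition~\ref{conv} gives $u_0\in\U_0$. We pass to a subsequence that realizes the lower limit and for which the weak limits $v_j$ in Lemma~\ref{ampl} exist. We expand the nonnegative quantity
\[
\Bigl\|u_n-u_0-2\sum_{j\le l}\operatorname{Re}\bigl(e^{i\nu_jt/\eps_n}v_j\bigr)\Bigr\|_{L^2(Q)}^2
\]
and let first $n$ and then $l$ tend to infinity. This gives
\[
\liminf_{n\to\infty}\int_Q|u_n|^2\ge\int_Q|u_0|^2+2\sum_j\int_Q|v_j|^2 .
\]
Each $v_j$ vanishes outside $\omega$ and satisfies \eqref{moment}. Testing \eqref{moment} by $\mathsf G_j(T)^{-1}\Pi_j\dd$ and using the Cauchy--Schwarz inequality, we obtain
\[
\bigl(\mathsf G_j(T)^{-1}\Pi_j\dd,\Pi_j\dd\bigr)\le\gamma^2\int_Q|v_j|^2 .
\]
Summation over $j$ proves (i).

(ii) Take $S\in[T/2,T)$ such that the unrelaxed state is at the equilibrium on $[S,T]$. Then $u_0=0$ on $(S,T)$. Fix $l\in\mathbb N$, and define on $(0,S)$
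\[
v_j:=\gamma^{-1}1_\omega\Phi_j\mathsf G_j(S)^{-1}\Pi_j\dd\quad(j\le l),\qquad
u_n:=u_0+2\sum_{j\le l}v_j\cos(\nu_jt/\eps_n).
\]
Since the spaces $H_j$ are orthogonal, these controls are bounded in $L^\infty(0,S;H)$, uniformly in $n$, $l$ and $S$. They converge weakly star to $u_0$, and
\[
\int_0^S\|u_n\|^2\to\int_Q|u_0|^2+\frac2{\gamma^2}\sum_{j\le l}\bigl(\mathsf G_j(S)^{-1}\Pi_j\dd,\Pi_j\dd\bigr).
\]

All hypotheses of Lemma~\ref{ampl} hold on $(0,S)$, with these $v_j$ for $j\le l$ and $v_j=0$ for $j>l$. By \eqref{amp}, $z^j(S)=0$ for $j\le l$, and $\|z^j(S)\|\le C\|\Pi_j\dd\|$ for $j>l$. Therefore
\[
\limsup_{n\to\infty}\|\hX_n(S)\|\le C\Bigl\|\sum_{j>l}\Pi_j\dd\Bigr\| .
\]
Proposition~\ref{finish} extends $u_n$ to an element of $\U_{\alpha_n}$. The upper limit of the norms of the extensions on $(S,T)$ is at most $C_S$ times this bound.

Now let $S\nearrow T$, and choose $l=l(S)\to\infty$ such that $C_S\|\sum_{j>l}\Pi_j\dd\|\to0$. By dominated convergence, the limiting energies tend to $\int_Q|u_0|^2+\mathcal W(u_0)$. The weak star topology is metrizable on bounded subsets of $\U$, so a diagonal sequence has the asserted properties.

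The final statement follows from (i) and (ii), because $\mathcal W(u_0)=0$ exactly when $\dd=0$.
\end{proof}

\begin{remark}
The term $\mathcal W$ is the energy needed to stop the fast waves in $\mu$. These waves do not affect the limit of $\ph$, so a cost functional depending only on $\ph$ and $u$, as in \cite{CRS3}, does not register them. For the same reason, Theorem~\ref{approx} and Proposition~\ref{conv} show that $(\ph,\sigma)(T)$ can be brought within any given tolerance of its target in $C^0(\overline\Omega)\times H$ for all sufficiently small $\alpha$, with no condition on $\omega$ or on $\tau P-\chi$.
\end{remark}

\end{document}
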